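# The collective cardinal sin: sharp instability bounds for inverse problems without a bad pair of images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gottschling, Antun, Adcock and Hansen proved that a reconstruction map is unstable if it recovers two images whose difference is close to the kernel of the sampling operator. We extend their theorem to a criterion on weighted families of images. For Euclidean stability and any accuracy norm, this criterion is necessary and sufficient. Our main result determines how much stronger it is than the two-image criterion when accuracy is required in each of $N$ pixels. Suppose that any two images of a class can be recovered with pixel error $\eta$ and Lipschitz constant $L$. For every non-integer $\lambda>2$, recovering the whole class with pixel error $\lambda\eta$ can require a Lipschitz constant of order $N^{1/\lfloor\lambda\rfloor}L$, and never requires more. No criterion involving a bounded number of images detects this instability. If the Lipschitz constant must instead stay below $cL$, for a fixed $c\ge5$, then the worst-case unavoidable pixel error is $N^{\Theta(1/c^2)}\eta$.

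**Keywords:** inverse problems, stability, hallucinations, kernel awareness, Lipschitz selection

**Mathematics Subject Classification (2010):** 65R32, 94A08, 68T05, 54C65

## 1 Introduction

Learned reconstruction methods can react strongly to small changes in their input, and they can insert or erase details [15]. An explanation that applies to every method was given in [1]. Suppose that a continuous map $\Psi$ recovers two images $x,x'$ from $Ax,Ax'$ with error less than $\eta$, and that these measurements are within distance $\eta$. Then [1, Thm. 3.1] bounds its local $\varepsilon$-Lipschitz constant from below:

$$L^\varepsilon(\Psi,\tilde y)\ \ge\ \frac{d_1(x,x')-2\eta}{\varepsilon},\qquad \varepsilon\ge\eta, \tag{1.1}$$

for all $\tilde y$ in a ball around $Ax$. The theorem also produces false positives and false negatives. In [1], recovering such a pair is called the *cardinal sin*, and avoiding it is called *kernel awareness*.

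### 1.1 False details and stability are measured in different norms

The bound (1.1) uses one metric both for the reconstruction error and for the response to a perturbation. These two roles call for different metrics. Noise amplification is usually measured in the Euclidean norm. A false detail, however, may occupy a few pixels and barely affect the mean squared error. For this reason, recent work measures hallucinations locally [3].

We therefore allow any norm for accuracy, with the largest pixel error as the main example. A source of instability then appears that cannot be seen in any pair of images, and it grows polynomially with the resolution.

### 1.2 Contributions

Let $A\in\mathbb R^{m\times N}$ and $\mathcal M\subset\mathbb R^N$. The task is to recover $x\in\mathcal M$ from $Ax$. Complex problems are included by separating real and imaginary parts. We address three questions.

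**I.** *Which sets of images force every accurate method to be unstable?*

- **(i) There is an exact criterion.** Theorem 3.2 extends the instability, false positive and false negative conclusions of [1, Thm. 3.1] to weighted families of images. For Euclidean stability it has a converse with no loss in any constant.

**II.** *How much of this instability is visible in pairs?*

- **(ii) Pairs can miss a factor $N^{1/\lfloor\lambda\rfloor}$, and no more.** Here the non-integer $\lambda>2$ is the factor by which the pixel tolerance is relaxed (Theorem 4.1). The lower bound holds for an inpainting problem with at most $N$ training images.
- **(iii) Small groups of images do no better.** Any bound derived from $k$ images exceeds the two-image bound by a factor of at most $k$ (Proposition 2.2).

**III.** *If stability is imposed, how large must the false details be?*

- **(iv) A bounded loss of stability can cost a polynomial loss of accuracy.** For large $\lambda$, the factor in (ii) becomes $\sqrt{1+\log N/\log\lambda}$, again with matching bounds (Theorem 5.1).

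Finding (i) rests on convex duality and is elementary. The main work lies in (ii) and (iv).

### 1.3 Related work

The journal version [2] of [1] adds results on detail transfer, inconsistent performance and random noise. Its instability theorem still concerns two images. Iagaru, Gottschling, Hansen and Garnier [3] characterize detail transfer for consistent decoders and bound its size by diameters of feasible sets. Averaged pairwise accuracy bounds appear in [4], and other accuracy–stability inequalities in [5]. Ohayon, Michaeli and Elad [6] derive instability from a different hypothesis, namely high joint perceptual quality. Pairwise null space conditions characterize instance optimal and noise robust decoding [7, 8], but those results do not control the Lipschitz constant of the decoder.

If a single norm is used, the two-image bound is essentially complete in the standard cases. For $\ell^\infty$ this follows from McShane's formula [10]. For $\ell^2$ it follows, up to constants, by applying Kirszbraun's theorem [9] on a net; compare [11, Ch. 2]. For pixelwise accuracy and Euclidean stability, McShane's formula loses a factor $\sqrt N$. We know of no earlier determination of the true loss.

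Our problem is one of Lipschitz selection. The finiteness principle of Fefferman and Shvartsman [12] keeps the tolerance fixed, uses subsets of $2^N$ points, and loses a factor depending on $N$.

The use of duality and reversible Markov chains to construct Lipschitz maps is due to Ball [13]; see also [14]. Inequality (6.3) below is his observation that Hilbert space has Markov type 2. The last subsection uses two classical devices, a lacunary sum of sawtooth functions and a Littlewood–Paley decomposition.

### 1.4 Summary and outlook

Kernel awareness does not guarantee that a method can be both stable and free of false details. The shortfall has an explicit exponent, which drops at each integer $\lambda\ge3$.

At those integers we obtain only that the exponent lies between $1/\lambda$ and $1/(\lambda-1)$. Our lower bounds are worst-case constructions, and we make no claim about a particular imaging data set. The upper bounds assert that a map exists, not that training finds it.

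### 1.5 Outline

Section 2 defines the stability constants and §3 gives the exact criterion. Questions II and III are answered in §4 and §5. All proofs are in §6.

## 2 Accuracy and stability constants

We write $\|\cdot\|$ for the Euclidean norm. Both $\operatorname{Lip}$ and $\operatorname{dist}$ refer to this norm. Accuracy is measured in a norm $\|\cdot\|_0$ with closed unit ball $B$, scaled so that

$$\|z\|_0\le\|z\|\le\kappa\|z\|_0,\qquad z\in\mathbb R^N. \tag{2.1}$$

*Pixelwise accuracy* means $\|\cdot\|_0=\|\cdot\|_{\ell^\infty}$, for which $\kappa=\sqrt N$.

**Definition 2.1.** For $\eta>0$, let

$$L_{\rm opt}(\eta)=\inf\{\operatorname{Lip}(\Psi)\ :\ \Psi:\mathbb R^m\to\mathbb R^N,\ \ \|\Psi(Ax)-x\|_0\le\eta\ \ \forall x\in\mathcal M\}.$$

Let $L_k(\eta)$ be the supremum of this quantity over the subsets of $\mathcal M$ with at most $k$ elements.

Thus $L_k(\eta)$ is the best lower bound that any argument about $k$ images can give. Two sets $x+\eta B$ and $x'+\eta B$ are at distance $\operatorname{dist}(x-x',2\eta B)$, so

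$$L_2(\eta)=\sup_{x,x'\in\mathcal M}\frac{\operatorname{dist}(x-x',2\eta B)}{\|A(x-x')\|}, \tag{2.2}$$

with $0/0=0$. This is the sharpest two-image form of (1.1). An upper bound on $L_2(\eta)$ expresses kernel awareness.

**Proposition 2.2 (Few images add little).** *For pixelwise accuracy,*

$$L_k(\eta)\le \frac{k}{\sqrt2}\,L_2(\eta),\qquad L_{\rm opt}(\eta)\le\sqrt N\,L_2(\eta).$$

## 3 The collective cardinal sin: an exact criterion for instability

Let $d_0,d_1$ be metrics on $\mathbb R^N$, used for accuracy and stability respectively. Let $d_2$ be a metric on $\mathbb R^m$. As in [1], put

$$L^\varepsilon(\Psi,y)=\sup_{0<d_2(y',y)\le\varepsilon}\frac{d_1(\Psi(y'),\Psi(y))}{d_2(y',y)}.$$

**Definition 3.1.** A *weighted family* $G$ consists of images $x_1,\dots,x_K$ and weights $w_{il}=w_{li}\ge0$. Set

$$E(G)=\sum_{i<l}w_{il}\,d_2(Ax_i,Ax_l)^2,$$

$$V_\eta(G)=\inf\Big\{\sum_{i<l}w_{il}\,d_1(u_i,u_l)^2\ :\ d_0(u_i,x_i)\le\eta\ \ \forall i\Big\}.$$

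If $E(G)>0$, let $\Lambda_\eta(G)=\sqrt{V_\eta(G)/E(G)}$ and $\varepsilon_G=\max\{d_2(Ax_i,Ax_l):w_{il}>0\}$.

**Theorem 3.2 (The collective cardinal sin).** *Let $E(G)>0$. Let $\Psi$ be continuous from $d_2$ to $d_1$, with $d_0(\Psi(Ax_i),x_i)\le\eta$ for all $i$. Then $G$ contains images $x,x'$ with $0<d_2(Ax,Ax')\le\varepsilon_G$ for which the following hold.*

**(i) (Instability).** *For every $\Lambda<\Lambda_\eta(G)$ and $\varepsilon>\varepsilon_G$, we have $L^\varepsilon(\Psi,\tilde y)\ge\Lambda$ on a ball of positive radius around $Ax$. If $d_2$ is translation invariant, $\varepsilon=\varepsilon_G$ is allowed.*

**(ii) (False positives and negatives).** *Suppose that the metrics come from norms. Put $z=x'-x$ and $e=Az$. Adding $e$ to $Ax$ changes the reconstruction by at least $\Lambda_\eta(G)\,d_2(0,e)$. For each $\eta'>\eta$, all $\tilde x,\tilde z,\tilde e$ in some balls around $x,z,e$ satisfy*

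$$d_0\big(\Psi(A\tilde x+\tilde e),\tilde x+\tilde z\big)\le\eta',\qquad d_0\big(\Psi(A(\tilde x+\tilde z)-\tilde e),\tilde x\big)\le\eta'.$$

*Moreover, the criterion is complete in the following sense.*

**(iii) (Converse).** *Let $d_1,d_2$ be Euclidean, let $d_0$ come from $\|\cdot\|_0$, and let $\Lambda\ge0$. There is a $\Lambda$-Lipschitz map with error at most $\eta$ on $\mathcal M$ if and only if $V_\eta(G)\le\Lambda^2E(G)$ for every weighted family $G$ in $\mathcal M$.*

**Remark 3.3 (Two images).** If $K=2$ and $d_0=d_1$, the triangle inequality gives

$$\Lambda_\eta(G)\ge\frac{d_1(x,x')-2\eta}{d_2(Ax,Ax')}.$$

The errors in [1, Thm. 3.1] are strictly below $\eta$, so (1.1) follows by applying (i) with a slightly smaller tolerance.

## 4 How much instability do pairs of images miss?

For pixelwise accuracy and $\lambda\ge1$, let $\Gamma(N,\lambda)$ be the least constant such that

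$$L_2(\eta)\le L\quad\Longrightarrow\quad L_{\rm opt}(\lambda\eta)\le\Gamma(N,\lambda)\,L$$

for all $m$, all $A\in\mathbb R^{m\times N}$, all $\mathcal M\subset\mathbb R^N$ and all $\eta,L>0$. It measures how far Theorem 3.2 can exceed the best two-image bound, even when its accuracy hypothesis is $\lambda$ times weaker. Two images that are very far apart show that $\Gamma\ge1$.

**Theorem 4.1 (The staircase law).** *Let $\lambda=j+\theta$, where $j\ge2$ is an integer and $0<\theta<1$. Then, for every $N$,*

$$\frac{1-\theta}{18\,j}\,N^{1/j}\ \le\ \Gamma(N,\lambda)\ \le\ 3j\,\Big(\frac{25}{\theta^2}\Big)^{1/j}N^{1/j}.$$

Together with Proposition 2.2 and monotonicity in $\lambda$, this gives the order $N^{1/2}$ for $1\le\lambda<3$. The order is $N^{1/3}$ for $3<\lambda<4$, then $N^{1/4}$ for $4<\lambda<5$, and so on.

The lower bound comes from the following explicit problem.

**Theorem 4.2 (Instability without a bad pair).** *Let $j,q\ge2$ be integers and $N\ge2q^j$. There are a coordinate projection $A$ and a set $\mathcal M\subset\mathbb R^N$ of $2q^j$ images with the following properties.*

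1. *For pixelwise accuracy, $L_2(1)\le6$, and $L_k(1)\le5k$ for all $k$.*
2. *If $\Psi$ is $\Lambda$-Lipschitz on $A(\mathcal M)$, then*

$$\max_{x\in\mathcal M}\|\Psi(Ax)-x\|_{\ell^\infty}\ \ge\ j+1-\frac{j\Lambda}{q}.$$

For example, every continuous method with pixel error at most $j+\frac12$ on this training set has a difference quotient of at least $q/(2j)$ between two training measurements. As in Theorem 3.2(i), it is then unstable on a ball. Yet any $k$ of the images can be recovered with pixel error $1$ and a Lipschitz constant independent of $q$.

The even steps of the upper bound hold for every accuracy norm. This includes maxima of local errors over regions of interest that cover the image.

**Theorem 4.3 (Arbitrary accuracy norms).** *Assume (2.1). For every integer $J\ge1$ and every $\theta>0$,*

$$L_{\rm opt}\big((2J+\theta)\eta\big)\ \le\ \Big(1+\sqrt2\,J\,(5\kappa/\theta)^{1/J}\Big)L_2(\eta).$$

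## 5 Stability versus false details

We now ask for a Lipschitz constant close to the one suggested by pairs, and determine the accuracy that remains possible.

**Theorem 5.1 (The price of stability).**

**(i)** *Assume (2.1). For every integer $J\ge1$,*

$$L_{\rm opt}\big((7+2J\kappa^{2/J})\eta\big)\le\big(3+\sqrt{2J}\big)L_2(\eta).$$

**(ii)** *If $\lambda\ge1$, $J\ge1$ is an integer and $N\ge2\lceil8\lambda\rceil^{2J}$, then $\Gamma(N,\lambda)\ge\sqrt J/4$.*

**(iii)** *For $\lambda\ge\max\{100,\log^2N\}$, with universal implied constants,*

$$\Gamma(N,\lambda)\asymp\sqrt{1+\frac{\log N}{\log\lambda}}.$$

**Remark 5.2 (Polynomially large false details).** Fix $c\ge5$. Apply (i) with $J=\lfloor(c-3)^2/2\rfloor$ and (ii) with $J=\lfloor16c^2\rfloor+1$. For large $N$, the threshold in $\lambda$ for $\Gamma(N,\lambda)\le c$ is then $N^{\Theta(1/c^2)}$. Hence there are problems with $L_2(\eta)\le L$ on which every $cL$-Lipschitz method makes a pixel error of $N^{\Omega(1/c^2)}\eta$, even from noiseless data.

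## 6 Proofs of the main results

We use Kirszbraun's theorem [9]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

### 6.1 Proofs of Proposition 2.2 and Theorem 3.2

*Proof of Proposition 2.2.* Assume $L_2(\eta)<\infty$ and let $\mathcal S\subset\mathcal M$ be nonempty. For each pixel $\nu$, put

$$\ell_\nu=\sup_{x,x'\in\mathcal S}\frac{(|x_\nu-x'_\nu|-2\eta)_+}{\|A(x-x')\|},\qquad \Psi_\nu(y)=\inf_{x\in\mathcal S}\big(x_\nu+\eta+\ell_\nu\|y-Ax\|\big).$$

Then $\Psi_\nu$ is $\ell_\nu$-Lipschitz and $|\Psi_\nu(Ax)-x_\nu|\le\eta$ on $\mathcal S$. Hence $\operatorname{Lip}(\Psi)^2\le\sum_\nu\ell_\nu^2$. By (2.2), this sum is at most $NL_2(\eta)^2$.

If $|\mathcal S|\le k$, bound each squared supremum by the sum over all pairs. This gives $\sum_\nu\ell_\nu^2\le\binom k2L_2(\eta)^2$. ∎

*Proof of Theorem 3.2.* The values $u_i=\Psi(Ax_i)$ are admissible in the definition of $V_\eta(G)$. Therefore

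$$\sum_{i<l}w_{il}\,d_1(u_i,u_l)^2\ \ge\ \Lambda_\eta(G)^2\sum_{i<l}w_{il}\,d_2(Ax_i,Ax_l)^2.$$

Pairs with equal measurements contribute zero to both sides. So some pair $x,x'$ with positive weight and distinct measurements has difference quotient at least $\Lambda_\eta(G)$.

For (i), compare $\tilde y$ with $Ax'$ and use continuity at $\tilde y=Ax$. If $d_2$ is translation invariant, compare $\tilde y$ with $\tilde y+A(x'-x)$ instead.

For (ii), both displayed errors are at most $\eta$ at $(x,z,e)$, and both are continuous.

In (iii), necessity follows by taking $u_i=\Psi(Ax_i)$. For sufficiency, first let $\mathcal M=\{x_1,\dots,x_K\}$ with $K\ge2$. Consider

$$\sum_{i<l}w_{il}\big(\|u_i-u_l\|^2-\Lambda^2\|A(x_i-x_l)\|^2\big),$$

where $u$ lies in the compact convex set $\prod_i(x_i+\eta B)$ and $w$ lies in the probability simplex. This function is continuous, convex in $u$ and linear in $w$. By hypothesis its max–min is at most zero. The minimax theorem gives a single admissible $u$ with $\|u_i-u_l\|\le\Lambda\|A(x_i-x_l)\|$ for all $i,l$.

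For infinite $\mathcal M$, the same conclusion follows from compactness of $\prod_{x\in\mathcal M}(x+\eta B)$. Thus $Ax\mapsto u_x$ is well defined and $\Lambda$-Lipschitz, and Kirszbraun's theorem extends it. ∎

### 6.2 Proof of Theorem 4.2

**The images.** The unobserved pixels are indexed by words $\omega\in\{1,\dots,q\}^j$. Write $\omega|t$ for the prefix of length $t$. Let $\chi_{a,t}$ be the indicator of $\{\omega:\omega|t=a|t\}$, so that $\|\chi_{a,t}\|=q^{(j-t)/2}$. Put

$$I=\{t\in\{1,\dots,j\}:t\equiv j \bmod 2\}.$$

Let $\sigma=1$ for even $j$ and $\sigma=0$ for odd $j$. For each word $a$, define

$$z^{+,a}=\sigma\mathbf 1+2\sum_{t\in I}\chi_{a,t},\qquad z^{-,a}_\omega=-z^{+,a}_{\operatorname{rev}(\omega)},$$

where $\operatorname{rev}$ reverses a word. Thus $z^{+,a}$ is a stepped peak of height $j+1$ at $a$, and $z^{-,a}$ is a pit of the same depth at $\operatorname{rev}(a)$.

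Call the elements of $\{0\}\cup I$ *levels*. Introduce one observed pixel, with basis vector $e_{\pm,\alpha}$, for each sign and each word $\alpha$ whose length is a level less than $j$. There are at most $4q^{j-2}\le q^j$ such pixels. Put

$$D_t=q^{(j-t-2)/2},\qquad y^{\pm,a}=\sum_{\text{levels }t<j}D_t\,e_{\pm,a|t},\qquad x^{\pm,a}=(y^{\pm,a},z^{\pm,a}).$$

Pad the images with zeros to length $N$, and let $A$ select the observed pixels.

**Pairs.** Say that two distinct images *separate at level $t$* if $t$ is the least level at which their signed prefixes differ. Images of opposite signs separate at level $0$. The measurements satisfy

$$y=y'\ \text{ if }t=j,\qquad \sqrt2\,D_t\le\|y-y'\|\le2D_t\ \text{ if }t<j. \tag{6.1}$$

We claim that $\operatorname{dist}(z-z',2B)$ vanishes if $t=j$, and is at most $8D_t$ otherwise. There are three cases.

- **$t\in I$.** The terms below level $t$ cancel, and the difference of the level $t$ terms lies in $2B$. There are no further terms if $t=j$. Otherwise the remaining terms have norm at most $4\sum_{s\in I,\,s\ge t+2}q^{(j-s)/2}\le8D_t$.
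- **$t=0$ and $j$ even.** The constant term $2\cdot\mathbf 1$ lies in $2B$. The same geometric sum bounds the rest by $8D_0$.
- **$t=0$ and $j$ odd.** The two level 1 indicators prescribe the first and the last letter, so their supports meet in $q^{j-2}$ pixels. Their contribution is within $2D_0$ of $2B$. The rest has norm at most $8D_1\le 8D_0/\sqrt2$, and the total is below $8D_0$.

Including the observed pixels, (2.2) and (6.1) give $L_2(1)\le\sqrt{1+32}<6$. Proposition 2.2 gives the bound on $L_k(1)$.

**The whole set.** Let $\lambda$ be the largest pixel error of $\Psi$, and let $u^a$ be the unobserved part of $\Psi(y^{+,a})$. For a level $t$, let $\mu_t$ be the average of $u^a_\omega$ over all pairs $(a,\omega)$ with $a|t=\omega|t$. Accuracy at the peaks gives $\mu_j\ge j+1-\lambda$.

Let $t\in I$ and let $t^-$ be the preceding level. Choose $a$ uniformly. Obtain $a'$ by resampling its letters after position $t^-$. Independently, obtain $\omega$ by resampling its letters after position $t$. Then

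$$\mu_t-\mu_{t^-}=\mathbb E\,(u^a_\omega-u^{a'}_\omega).$$

For $t=j$ this vanishes by (6.1). For $t<j$, the pixel $\omega$ is uniform on $q^{j-t}$ words given $a,a'$. The Cauchy–Schwarz inequality and (6.1) give

$$\mu_t-\mu_{t^-}\le q^{-(j-t)/2}\cdot2\Lambda D_t=2\Lambda/q.$$

Hence $\mu_0\ge j+1-\lambda-2(|I|-1)\Lambda/q$.

Here $\mu_0$ is the mean reconstructed value over all word-indexed pixels and all positive images. By symmetry, the corresponding mean $\mu_0^-$ for negative images is at most the negative of this lower bound. Using (6.1) at level $0$, we also have

$$\mu_0-\mu_0^-\le q^{-j/2}\cdot2\Lambda D_0=2\Lambda/q.$$

Since $|I|\le(j+1)/2$, we conclude that

$$2(j+1-\lambda)\le(4|I|-2)\Lambda/q\le2j\Lambda/q.\qquad ∎$$

### 6.3 Preliminary results on smoothing

All the upper bounds use the following reduction. Rescale the images so that $\eta=1$, and let $L>0$ satisfy $L_2(1)\le L$. Fix a weighted family and put $y_i=LAx_i$. For a vector-valued function $f$ on the indices, define the seminorm

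$$|f|_w^2=\sum_{i<l}w_{il}\|f_i-f_l\|^2.$$

By Theorem 3.2(iii), to prove $L_{\rm opt}(\lambda)\le cL$ it suffices to find $u$ with

$$\max_i\|u_i-x_i\|_0\le\lambda,\qquad |u|_w\le c\,|y|_w.$$

Let $b_{il}$ be the Euclidean projection of $x_i-x_l$ onto $2B$. By (2.2) and the symmetry of $B$,

$$x_i-x_l=b_{il}+h_{il},\qquad \|b_{il}\|_0\le2,\qquad\|h_{il}\|\le\|y_i-y_l\|,\qquad h_{il}=-h_{li}. \tag{6.2}$$

If $|y|_w=0$, then $y$ is constant on each component of the graph of positive weights. Taking $u$ equal to one image on each component gives error at most $2$ and $|u|_w=0$. We may therefore rescale the weights so that $|y|_w=1$.

For a positive probability vector $\pi$, put

$$(\Delta f)_i=\frac1{\pi_i}\sum_lw_{il}(f_i-f_l),\qquad P_t=e^{-t\Delta},\qquad \langle f,g\rangle_\pi=\sum_i\pi_i\langle f_i,g_i\rangle.$$

Then $\Delta$ is self-adjoint and $\langle f,\Delta f\rangle_\pi=|f|_w^2$. The matrix $P_t$ is stochastic and satisfies $\pi_iP_t(i,l)=\pi_lP_t(l,i)$. The spectral theorem and the inequalities $se^{-2s}\le1-e^{-s}\le\min\{s,1\}$ give

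$$2t\,|P_tf|_w^2\ \le\ \sum_{i,l}\pi_iP_t(i,l)\|f_i-f_l\|^2\ \le\ 2t\,|f|_w^2, \tag{6.3}$$

$$|P_tf|_w\le\min\big\{|f|_w,\ \|f\|_\pi/\sqrt t\big\}. \tag{6.4}$$

Inequality (6.3) controls displacement only on average, whereas we need accuracy at every image. A suitable choice of $\pi$ gives pointwise control at one prescribed time.

**Lemma 6.1.** *For every $t_0>0$ there is a positive probability vector $\pi$ such that*

$$\sum_lP_{t_0}(i,l)\|y_i-y_l\|\le5\sqrt{t_0}\qquad\text{for all }i.$$

*Proof.* Put $r=\sqrt{t_0}$. Let $v$ minimize $|v|_w^2$ subject to $\|v_i-y_i\|\le r$ for all $i$. Then $|v|_w\le1$. Set

$$g_i=\sum_lw_{il}(v_i-v_l),\qquad a_i=\|g_i\|+\frac1{2r}\sum_lw_{il}\|v_i-v_l\|^2.$$

Minimality gives $\langle g_i,v'-v_i\rangle\ge0$ whenever $\|v'-y_i\|\le r$. Hence $r\|g_i\|\le\langle g_i,y_i-v_i\rangle$. Summing over $i$ and applying Cauchy–Schwarz,

$$r\sum_i\|g_i\|\le|v|_w|y|_w-|v|_w^2\le\tfrac14.$$

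Thus $\sum_ia_i\le5/(4r)$, and we can choose a positive probability vector with $\pi_i\ge ra_i/2$.

Fix $i_0$ and put $\varphi_i=(r^2+\|v_i-v_{i_0}\|^2)^{1/2}$. As a function of $v_i$, this has gradient of norm at most $1$ and Hessian at most $r^{-1}$ times the identity. Taylor's formula gives $\sum_lw_{il}(\varphi_l-\varphi_i)\le a_i$, so $-\Delta\varphi\le2/r$.

Since $\frac{d}{dt}P_t\varphi=P_t(-\Delta\varphi)$, we obtain $(P_{t_0}\varphi)_{i_0}\le r+2t_0/r=3r$. Finally, $\|y_l-y_{i_0}\|\le\varphi_l+2r$, which gives the claim. ∎

From now on, $\pi$ is chosen by Lemma 6.1 for a value $t_0$ specified in each proof.

**Lemma 6.2.** *For every $t>0$ we have $|P_tx|_w\le1+\kappa\sqrt{2/t}$. Moreover $x-P_tx=b^t+h^t$, where*

$$\max_i\|b^t_i\|_0\le2,\qquad\|h^t\|_\pi\le\sqrt{2t},\qquad\langle h^t,f\rangle_\pi\le t\,|f|_w\ \ \text{for all }f.$$

*At $t=t_0$ we also have $\max_i\|h_i^{t_0}\|_0\le5\sqrt{t_0}$.*

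*Proof.* By (6.2), $\|x_i-x_l\|\le2\kappa+\|y_i-y_l\|$. Apply the left inequality in (6.3) to $x$ and the right one to $y$. This gives $\sqrt{2t}\,|P_tx|_w\le2\kappa+\sqrt{2t}$.

Define $b_i^t=\sum_lP_t(i,l)b_{il}$ and $h_i^t=\sum_lP_t(i,l)h_{il}$. The norm bounds follow from convexity, (6.3), Lemma 6.1 and (2.1). Finally, antisymmetry, reversibility and (6.3) give

$$\langle h^t,f\rangle_\pi=\tfrac12\sum_{i,l}\pi_iP_t(i,l)\langle h_{il},f_i-f_l\rangle\le\tfrac12\sqrt{2t}\cdot\sqrt{2t}\,|f|_w.\qquad ∎$$

Call $x=u+b+h$ an *$(\alpha,\rho,c)$-splitting* if

$$\max_i\|b_i\|_0\le\alpha,\qquad\|h\|_\pi\le\rho,\qquad|u|_w\le c.$$

Given such a splitting, we may write $x=P_t(u+h)+(P_tb+b^t)+h^t$. By (6.4) and Lemma 6.2, this *refinement at time $t$* changes the parameters as follows:

$$(\alpha,\rho,c)\ \longmapsto\ \big(\alpha+2,\ \sqrt{2t},\ c+\rho/\sqrt t\big). \tag{6.5}$$

### 6.4 Proofs of Theorems 4.3 and 4.1

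*Proof of Theorem 4.3.* Put

$$t_0=\theta^2/25,\qquad Q=(\kappa/\sqrt{t_0})^{1/J},\qquad t_s=t_0Q^{2s}.$$

Lemma 6.2 at time $t_{J-1}$ gives a $(2,\sqrt{2t_{J-1}},1+\sqrt2Q)$-splitting. Refine it at the times $t_{J-2},\dots,t_0$. By (6.5), each step adds $2$ to $\alpha$ and $\sqrt2Q$ to $c$.

The final remainder is $h^{t_0}$, whose values have $\|\cdot\|_0$-norm at most $\theta$. Hence $\|u_i-x_i\|_0\le2J+\theta$ for all $i$, and $|u|_w\le1+\sqrt2JQ$. ∎

For odd $j$ we need a first step that costs $1$ rather than $2$ in pixel error. It replaces the mean by a different centre.

**Lemma 6.3.** *Let $X,X'$ be independent copies of a finitely supported real random variable, and let $F=\mathbb E(|X-X'|-2)_+^2$. There is $\zeta\in\mathbb R$ with*

$$|\zeta-\mathbb EX|\le1,\qquad\mathbb E(|X-\zeta|-1)_+^2\le F+\sqrt{8F}.$$

*Proof.* Put $U=(X-\zeta-1)_+$ and $W=(\zeta-1-X)_+$. By the intermediate value theorem, we can choose $\zeta$ with $\mathbb EU=\mathbb EW=:a$. Since $X-\zeta-U+W\in[-1,1]$, we have $|\zeta-\mathbb EX|\le1$.

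Let $W'$ be defined from $X'$. If $U,W'>0$, then $X-X'-2=U+W'$. Hence $(X-X'-2)_+^2\ge4UW'$ in all cases. Independence and symmetry give $F\ge8a^2$.

Put $H=U+W=(|X-\zeta|-1)_+$ and $Y=(|X-\mathbb EX|-2)_+$. Then $H\le|X-\mathbb EX|\le2+Y$. It follows that $H^2\le2H+YH$, and so $H^2\le4H+Y^2$. Jensen's inequality gives $\mathbb EY^2\le F$. Therefore $\mathbb EH^2\le8a+F\le\sqrt{8F}+F$. ∎

**Lemma 6.4.** *For pixelwise accuracy and $0<t\le N$, there is a $(1,\rho,c)$-splitting with $\rho^2=10\sqrt{Nt}$ and $c=1+3\sqrt{N/t}$.*

*Proof.* Fix $i$ and draw $l$ from $P_t(i,\cdot)$. Apply Lemma 6.3 to each pixel of $x_l$. This gives $\zeta_i\in\mathbb R^N$ with $\|\zeta_i-(P_tx)_i\|_{\ell^\infty}\le1$.

Let $F_i$ be the sum over the pixels of the corresponding numbers $F$. By Cauchy–Schwarz,

$$\sum_lP_t(i,l)\operatorname{dist}(x_l-\zeta_i,B)^2\le F_i+\sqrt{8NF_i}.$$

By (6.2), $F_i\le\sum_{l,l'}P_t(i,l)P_t(i,l')\|y_l-y_{l'}\|^2$. Reversibility and (6.3) at time $2t$ then give $\sum_i\pi_iF_i\le4t$.

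Using convexity of $\operatorname{dist}(\cdot,B)^2$ and reversibility again, we obtain

$$\sum_l\pi_l\operatorname{dist}\big(x_l-(P_t\zeta)_l,B\big)^2\le4t+\sqrt{32Nt}\le10\sqrt{Nt}.$$

Take $u=P_t\zeta$, and let $b_l$ be the projection of $x_l-u_l$ onto $B$. By (6.4) and Lemma 6.2,

$$|u|_w\le|P_tx|_w+\frac{\|\zeta-P_tx\|_\pi}{\sqrt t}\le1+(\sqrt2+1)\sqrt{N/t}.\qquad ∎$$

*Proof of Theorem 4.1.* Put $t_0=\theta^2/25$ and $Q=(N/t_0)^{1/j}\ge1$. For the upper bound we must show that $\Gamma\le3jQ$. If $j$ is even, this follows from Theorem 4.3 with $\kappa=\sqrt N$.

Let $j=2J+1$ and $t_s=t_0Q^{2s}$, so that $N/Q=t_J$. Lemma 6.4 at time $N/Q^2$ gives a $(1,\sqrt{10t_J},1+3Q)$-splitting. Refine it at the times $t_{J-1},\dots,t_0$. The resulting pixel error is at most $1+2J+\theta=\lambda$, and

$$|u|_w\le1+3Q+\sqrt{10}\,Q+\sqrt2(J-1)Q\le3jQ.$$

For the lower bound, let $q=\lfloor(N/2)^{1/j}\rfloor$. If $q<2$, the asserted bound is below $1$ and there is nothing to prove. Otherwise $q\ge N^{1/j}/3$. Theorem 4.2 gives a problem with $L_2(1)\le6$ and $L_{\rm opt}(\lambda)\ge(1-\theta)q/j$, which proves the claim. ∎

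### 6.5 Proof of Theorem 5.1

**Part (i).** We use the setting of §6.3 with $t_0=1$. Put

$$D=\lceil\kappa^{2/J}\rceil,\qquad t_s=D^s,\qquad S_s=\sum_{n=1}^{D-1}P_{nt_s}.$$

Since $S_s(\mathrm{Id}-P_{t_s})=P_{t_s}-P_{t_{s+1}}$, Lemma 6.2 gives

$$x=b^{t_0}+h^{t_0}+\sum_{s=0}^{J-1}S_s\big(b^{t_s}+h^{t_s}\big)+P_{t_J}x.$$

Set $f=\sum_{s<J}S_sh^{t_s}$ and $u=f+P_{t_J}x$. Then

$$\|u_i-x_i\|_0\le7+2J(D-1)\le7+2J\kappa^{2/J}.$$

Also $|P_{t_J}x|_w\le1+\sqrt2<3$, because $t_J\ge\kappa^2$. It remains to bound $|f|_w$.

We have $t_sS_s\Delta=\psi_s(\Delta)$, where $\psi_s(0)=0$ and

$$\psi_s(a)=\frac{t_sa}{1-e^{-t_sa}}\big(e^{-t_sa}-e^{-t_{s+1}a}\big),\qquad a>0.$$

For $\tau>0$ we have $\tau/(1-e^{-\tau})\le1+\tau$ and $(1+\tau)^2e^{-\tau}\le2$. Hence $\psi_s(a)^2\le2(e^{-t_sa}-e^{-t_{s+1}a})$, and so $\sum_s\psi_s(a)^2\le2$. By Lemma 6.2, Cauchy–Schwarz and the spectral theorem,

$$|f|_w^2=\sum_{s<J}\langle h^{t_s},S_s\Delta f\rangle_\pi\le\sum_{s<J}|\psi_s(\Delta)f|_w\le\sqrt{2J}\,|f|_w.$$

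Thus $|f|_w\le\sqrt{2J}$, which proves (i).

**Part (ii).** Put $R=\lceil8\lambda\rceil$ and $T_s=R^s$ for $1\le s\le J$. Let $\phi$ be the triangle wave with slopes $\pm1$, range $[-2\lambda,2\lambda]$ and $\phi(0)=-2\lambda$.

For $0\le t\le4\lambda T_J$, define an image with one observed pixel, of value $t$, and $J$ groups of unobserved pixels. Group $s$ has $T_s^2$ pixels, all equal to $\phi(t/T_s)$. This uses at most $2R^{2J}\le N$ pixels.

Consider two images whose measurements differ by $d$, and estimate their contributions to the numerator of (2.2) with $\eta=1$.

- Groups with $T_s\ge d$ change by at most $1$ per pixel and contribute nothing.
- The observed pixel, and the largest group with $T_s<d$, each change by at most $d$ in norm.
- Every smaller group changes by at most $4\lambda T_s\le T_{s+1}/2$. The squares of these bounds sum to at most $d^2$.

Hence $L_2(1)\le\sqrt3<2$.

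Now let $\Psi$ be $\Lambda$-Lipschitz with pixel error at most $\lambda$. Let $v_s(t)$ be the inner product of $\Psi(t)$ with the unit-norm indicator of group $s$. Then $|v_s(t)-T_s\phi(t/T_s)|\le\lambda T_s$.

On each half-period of $\phi(t/T_s)$, which has length $4\lambda T_s$, the function $v_s$ therefore changes by at least $2\lambda T_s$. So the average of $(v_s')^2$ over $[0,4\lambda T_J]$ is at least $1/4$. The indicators are orthonormal, so $\sum_s(v_s')^2\le\Lambda^2$ almost everywhere. Thus $\Lambda\ge\sqrt J/2$, and $\Gamma(N,\lambda)\ge\sqrt J/4$.

**Part (iii).** For the lower bound, apply (ii) with

$$J=\Big\lfloor\frac{\log(N/2)}{2\log\lceil8\lambda\rceil}\Big\rfloor$$

if this is positive, and use $\Gamma\ge1$ otherwise.

For the upper bound, take $J=\max\{1,\lceil3\log N/\log\lambda\rceil\}$. Then $N^{1/J}\le\lambda^{1/3}$ and $J\le1+\frac23\sqrt\lambda$. Since $\lambda\ge100$,

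$$7+2JN^{1/J}\le7+2\lambda^{1/3}+\tfrac43\lambda^{5/6}\le\lambda.$$

Part (i) with $\kappa=\sqrt N$ now gives $\Gamma(N,\lambda)\le3+\sqrt{2J}$. ∎

## References

[1] N. M. Gottschling, V. Antun, B. Adcock, and A. C. Hansen. The troublesome kernel: why deep learning for inverse problems is typically unstable. arXiv:2001.01258v1, 2020.

[2] N. M. Gottschling, V. Antun, A. C. Hansen, and B. Adcock. The troublesome kernel: On hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. *SIAM Rev.*, 67(1):73–104, 2025.

[3] D. Iagaru, N. M. Gottschling, A. C. Hansen, and J. Garnier. On hallucinations in inverse problems: Fundamental limits and provable assessment methods. arXiv:2605.13146, 2026.

[4] N. M. Gottschling, D. Iagaru, J. Gawlikowski, and I. Sgouralis. Average kernel sizes – computable sharp accuracy bounds for inverse problems. arXiv:2510.10229, 2025.

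[5] D. Evangelista, J. Nagy, E. Morotti, and E. Loli Piccolomini. To be or not to be stable, that is the question: understanding neural networks for inverse problems. arXiv:2211.13692, 2022.

[6] G. Ohayon, T. Michaeli, and M. Elad. The perception-robustness tradeoff in deterministic image restoration. In *Int. Conf. on Machine Learning*, 2024.

[7] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. arXiv:1311.6239, 2013.

[8] A. Cohen, W. Dahmen, and R. A. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22(1):211–231, 2009.

[9] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22:77–108, 1934.

[10] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[11] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis, Vol. 1*. American Mathematical Society, 2000.

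[12] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 28:1641–1705, 2018.

[13] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

[14] M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1:163–199, 2013.

[15] V. Antun, F. Renna, C. Poon, B. Adcock, and A. C. Hansen. On instabilities of deep learning in image reconstruction and the potential costs of AI. *Proc. Natl. Acad. Sci. USA*, 117(48):30088–30095, 2020.
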